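# A Short Proof of the Yang–Yuan Characterization of the GUS Property on the Second-Order Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Yuan characterized, by four linear-algebraic conditions, the real matrices $M$ whose linear complementarity problem over a single second-order cone has exactly one solution for every data vector. We give a short, self-contained proof of their theorem, in every dimension and with no additional assumption on $M$. Necessity follows from direct constructions of pairs of solutions. For sufficiency, uniqueness follows from the monotonicity of a shift of $M$ on the boundary of the cone, existence follows from the intermediate value theorem, and passing to $M^{-1}$ halves the work.

**Key words.** Second-order cone; Linear complementarity problem; Globally uniquely solvable property; Monotonicity

**AMS subject classifications.** 90C33, 15B48

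## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the classical linear complementarity problem asks for $x\ge0$ such that $Mx+q$ is nonnegative and orthogonal to $x$. It has exactly one solution for every $q$ precisely when all principal minors of $M$ are positive [1]. Over a general cone, unique solvability for every $q$ is called the *globally uniquely solvable* (GUS) property. For symmetric cones, Gowda, Sznajder and Tao [3] showed that it is the conjunction of the P-property and cross commutativity. Neither of these is easily read off from $M$.

This paper concerns the second-order cone
$$\mathcal K=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\|x_2\|\le x_1\}$$
and the problem of finding $x$ such that
$$x\in\mathcal K,\qquad Mx+q\in\mathcal K,\qquad x^T(Mx+q)=0. \tag{1.1}$$
Let $J=\operatorname{diag}(1,-1,\dots,-1)$. Yang and Yuan [8, Thm. 4.1] characterized the GUS property for (1.1) through the nonnegative eigenvalues of $MJ$, the associated eigenvectors, and the signs of the quadratic forms of $M$ and $M^{-1}$ on the boundary of $\mathcal K$. Their theorem, restated below as Theorem 4.1, underlies the algorithms of Zhang and Yang [10]. Related work treats pseudomonotone problems [9] and the P-property [5].

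The only earlier proof of the full theorem known to us is that of [8]; all numbering and comparisons refer to its 2010 preprint. That proof takes thirty lemmas. It shows that the cones $(M-sJ)\mathcal K$ form two strictly nested families, each of which sweeps out a half-space. It uses the Pompeiu–Hausdorff distance between cones, convex separation, and results of [3].

Our proof does not study these families of cones. If $\tau$ is the positive eigenvalue of $MJ$, the conditions of the theorem give, in one line,
$$(\xi-\eta)^T(M-\tau J)(\xi-\eta)\ge0\quad\text{for all boundary points }\xi,\eta\text{ of }\mathcal K .$$
The usual computation for monotone complementarity problems [1, Sec. 3.1] then yields uniqueness for a closed half-space of vectors $q$. The matrix $M^{-1}$ takes care of the other half-space. The existence of solutions, and in the converse direction the existence of $\tau$, both come from following the single curve $-(M-sJ)^{-1}q$. Beyond linear algebra, we need only the intermediate value theorem and the compactness of the unit sphere.

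No outside result on complementarity problems is used, but several ideas are taken from [8]. These are the description of solutions by the pencil $M-sJ$, the division of cases by the hyperplane $(M-\tau J)\mathbb R^n$, and the symmetry between $M$ and $M^{-1}$ (Remark 4.1 there). So are two small devices: writing a kernel vector as a difference of boundary points, and moving along the kernel to reach the boundary (Lemmas 3.12 and 3.13 there). The curve above is the one along which the methods of [10] search.

Section 2 collects elementary facts. Section 3 proves necessity, and Section 4 proves sufficiency and assembles the theorem. Section 5 concludes.

## 2 Notations and Preliminaries

We write $SOL(M,q)$ for the solution set of (1.1), $Ker$ and $\mathcal R$ for kernel and range, and $int$ and $bd$ for interior and boundary. Put
$$M_s=M-sJ,\qquad T=\{z\in\mathbb R^n:z^TJz>0\}=int(\mathcal K)\cup-int(\mathcal K).$$
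Note that $J^2=I$, that $J$ preserves $int(\mathcal K)$ and $bd(\mathcal K)$, and that $\xi^TJ\xi=0$ for $\xi\in bd(\mathcal K)$.

**Lemma 2.1.**

(1) *If $x,y\in\mathcal K$ are nonzero, then $x^Ty\ge0$, with equality if and only if $x\in bd(\mathcal K)$ and $y=sJx$ for some $s>0$.*

(2) *$z\notin T$ if and only if $z=\xi-\eta$ for some $\xi,\eta\in bd(\mathcal K)$.*

(3) *If $0\ne z\notin T$, then $z^\perp$ contains a nonzero vector of $\mathcal K$.*

(4) *If $u\in int(\mathcal K)$ and $z\in\mathbb R^n$, then $z+tu\in bd(\mathcal K)$ for some real $t$. If $z\notin int(\mathcal K)$, one can take $t\ge0$.*

*Proof.* Part (1) is the Cauchy–Schwarz estimate $x^Ty\ge x_1y_1-\|x_2\|\|y_2\|\ge0$ together with its equality case.

For $\xi,\eta\in bd(\mathcal K)$ we have $(\xi-\eta)^TJ(\xi-\eta)=-2\xi^TJ\eta\le0$. Conversely, a nonzero $z\notin T$ has the form $(z_1,re)$ with $\|e\|=1$, $r>0$ and $r\ge|z_1|$. Then
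$$z=\tfrac{r+z_1}{2}(1,e)-\tfrac{r-z_1}{2}(1,-e),$$
and $(r,-z_1e)\in\mathcal K$ is orthogonal to $z$. This proves (2) and (3).

For (4), the point $z+tu$ lies in $int(\mathcal K)$ for large positive $t$ and outside $\mathcal K$ for large negative $t$, so it meets the boundary in between. If $z\notin int(\mathcal K)$, argue in the same way on $[0,\infty)$. □

By Lemma 2.1 (1), $x\in SOL(M,q)$ if and only if at least one of the following holds:

- (a) $x=0$ and $q\in\mathcal K$;
- (b) $x\in\mathcal K$ and $Mx+q=0$;
- (c) $x\in bd(\mathcal K)$ and $M_sx+q=0$ for some $s>0$.

If $M$ is nonsingular, exchanging the two vectors in (1.1) gives
$$x\in SOL(M,q)\iff Mx+q\in SOL(M^{-1},-M^{-1}q). \tag{2.1}$$
Finally, for fixed $q$, let $x(s)=-M_s^{-1}q$ whenever $M_s$ is nonsingular. This curve is continuous on its domain, and
$$s\,x(s)=(J-M/s)^{-1}q\to Jq\qquad\text{as }s\to\infty. \tag{2.2}$$

## 3 Necessary Conditions

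Throughout this section we assume that **$SOL(M,q)$ has at most one element for every $q$**. For $q\in\mathcal K$ the only solution is then $0$, so (b) and (c) give
$$-M_s\xi\notin\mathcal K\qquad\text{for all }s\ge0\text{ and }0\ne\xi\in bd(\mathcal K). \tag{3.1}$$

**Lemma 3.1.** *$M$ is nonsingular, and $Ker(M_s)\subseteq T\cup\{0\}$ for every $s>0$.*

*Proof.* If $Mz=0$, write $z=x-x'$ with $x,x'\in\mathcal K$. By (b), both $x$ and $x'$ are solutions for $q=-Mx$, so $z=0$. If $M_sz=0$ and $z\notin T$, write $z=\xi-\eta$ as in Lemma 2.1 (2). By (c), both $\xi$ and $\eta$ are solutions for $q=-M_s\xi$, so again $z=0$. □

**Lemma 3.2.** *$\xi^TM\xi\ge0$ and $\xi^TM^{-1}\xi\ge0$ for all $\xi\in bd(\mathcal K)$.*

*Proof.* Suppose that $\xi^TM\xi<0$, and let $p=-M_s\xi=sJ\xi-M\xi$. Both
$$p_1=s\xi_1-(M\xi)_1\qquad\text{and}\qquad p^TJp=-2s\,\xi^TM\xi+(M\xi)^TJM\xi$$
are positive for large $s$. Then $p\in\mathcal K$, contrary to (3.1). By (2.1), the same argument applies to $M^{-1}$. □

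**Lemma 3.3.** *$M_\tau$ is singular for some $\tau>0$.*

*Proof.* Suppose not, and fix $q\in int(\mathcal K)$. Then $x(s)$ is defined and nonzero on $[0,\infty)$. It lies in $int(\mathcal K)$ for large $s$ by (2.2), and it never meets $bd(\mathcal K)$ by (3.1). Hence $x(0)\in int(\mathcal K)$. By (a) and (b), $0$ and $x(0)$ are two distinct solutions, a contradiction. □

**Theorem 3.1.** *If $SOL(M,q)$ has at most one element for every $q$, then $M$ satisfies the following condition.*

> **(H)** *There are $\tau>0$ and $u,v\in int(\mathcal K)$ such that $Ker(M_\tau)=\mathbb Ru$, $\mathcal R(M_\tau)=v^\perp$, and $M_s$ is nonsingular for all $s\ge0$ with $s\ne\tau$.*

*Proof.* Take $\tau$ from Lemma 3.3. By Lemma 3.1, $Ker(M_\tau)$ lies in $T\cup\{0\}$, so it meets the hyperplane $\{z_1=0\}$ only at $0$. It is therefore a line $\mathbb Ru$ with $u\in int(\mathcal K)$, and $\mathcal R(M_\tau)=v^\perp$ for some $v\ne0$.

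By Lemma 2.1 (4), every vector of $\mathcal R(M_\tau)$ has the form $-M_\tau\xi$ with $\xi\in bd(\mathcal K)$. So (3.1) gives $v^\perp\cap\mathcal K=\{0\}$. By Lemma 2.1 (3) we have $v\in T$, and we choose its sign so that $v\in int(\mathcal K)$.

Finally, let $s\ge0$ and let $M_s$ be singular. By Lemma 3.1, $M_sz=0$ for some $z\in int(\mathcal K)$. Then $0=v^TM_sz=(\tau-s)v^TJz$ and $v^TJz>0$, so $s=\tau$. □

## 4 Sufficient and Necessary Conditions

We now drop the assumption of Section 3. In the next three lemmas we assume instead that **$M$ satisfies (H) and $\xi^TM\xi\ge0$ for all $\xi\in bd(\mathcal K)$**. Since $v^TM_\tau=0$,
$$M_sx+q=0\quad\Longrightarrow\quad(s-\tau)\,v^TJx=v^Tq. \tag{4.1}$$
Also, $v^TJx>0$ for every nonzero $x\in\mathcal K$, by Lemma 2.1 (1).

**Lemma 4.1.** *$z^TM_\tau z\ge0$ for all $z\notin T$.*

*Proof.* Replacing $z$ by $-z$ if necessary, assume that $u^TM_\tau z\le0$. By Lemma 2.1 (4), there is $t\ge0$ with $\xi=z+tu\in bd(\mathcal K)$. Since $M_\tau u=0$,
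$$0\le\xi^TM\xi=\xi^TM_\tau\xi=z^TM_\tau z+t\,u^TM_\tau z\le z^TM_\tau z.\qquad\square$$

**Lemma 4.2.** *If $v^Tq\ge0$, then $SOL(M,q)$ has at most one element.*

*Proof.* Let $x$ be a solution and put $w=M_\tau x+q$. We claim that
$$x\in bd(\mathcal K),\qquad w\in\mathcal K,\qquad x^Tw=0. \tag{4.2}$$
This is clear if $x=0$. Otherwise (b) or (c) holds, so $M_sx+q=0$ for some $s\ge0$, and (4.1) forces $s\ge\tau>0$. Thus we are in case (c) and $w=(s-\tau)Jx$, which proves (4.2).

Suppose that $x,x'$ are distinct solutions, labelled so that $x\ne0$, and let $w,w'$ be the corresponding vectors. By Lemma 2.1 (2), $z=x-x'\notin T$. Since $M_\tau z=w-w'$, Lemma 4.1 and (4.2) give
$$0\le z^TM_\tau z=-x^Tw'-(x')^Tw.$$
Both inner products on the right are nonnegative, so $x^Tw'=0=x^Tw$. By Lemma 2.1 (1), $w$ and $w'$ are multiples of $Jx$, and hence so is $M_\tau z$. But $v^TM_\tau z=0$ while $v^TJx>0$, so $M_\tau z=0$. Thus $z$ is a nonzero multiple of $u$, contrary to $z\notin T$. □

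**Lemma 4.3.** *If $v^Tq\ge0$, then $SOL(M,q)$ is nonempty.*

*Proof.* If $q\in\mathcal K$, then $0$ is a solution. If $v^Tq=0$, then $M_\tau z+q=0$ for some $z$. By Lemma 2.1 (4), some $z+tu$ lies in $bd(\mathcal K)$, and this point is a solution by (c).

Now let $q\notin\mathcal K$ and $v^Tq>0$, and consider $x(s)$ for $s>\tau$. By (4.1), $v^TJx(s)\to+\infty$ as $s\downarrow\tau$, and so $\|x(s)\|\to\infty$. Let $d$ be a limit point of $x(s)/\|x(s)\|$ as $s\downarrow\tau$. Then $M_\tau d=0$ and $v^TJd\ge0$, so $d=u/\|u\|\in int(\mathcal K)$. Hence $x(s)\in int(\mathcal K)$ for some $s>\tau$.

On the other hand, $Jq\notin\mathcal K$, so (2.2) shows that $x(s)\notin\mathcal K$ for large $s$. Therefore $x(s)\in bd(\mathcal K)$ for some $s>\tau$, and this point is a solution by (c). □

**Theorem 4.1** (Yang and Yuan [8]). *A matrix $M\in\mathbb R^{n\times n}$ has the GUS property for (1.1) if and only if the following four conditions hold.*

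(i) *$MJ$ has exactly one nonnegative eigenvalue $\tau$, not counting multiplicity. This eigenvalue is positive, has an eigenvector $\omega\in int(\mathcal K)$, and satisfies $\operatorname{rank}(MJ-\tau I)=n-1$.*

(ii) *$M^TJ\theta=\tau\theta$ for some $\theta\in int(\mathcal K)$.*

(iii) *$\xi^TM\xi\ge0$ for all $\xi\in bd(\mathcal K)$.*

(iv) *$\xi^TM^{-1}\xi\ge0$ for all $\xi\in bd(\mathcal K)$.*

*Proof.* We have $MJ-sI=M_sJ$ and $M^TJ-\tau I=M_\tau^TJ$. So (i) and (ii) together are a restatement of (H), with $u=J\omega$ and $v=J\theta$. In particular, (i) makes $M$ nonsingular. Necessity now follows from Theorem 3.1 and Lemma 3.2.

Conversely, assume (i)–(iv) and fix $q$. If $v^Tq\ge0$, Lemmas 4.2 and 4.3 give exactly one solution. Suppose that $v^Tq<0$. The identities
$$M^{-1}-s^{-1}J=-s^{-1}M^{-1}M_sJ=-s^{-1}JM_sM^{-1}\qquad(s>0)$$
show that $M^{-1}$ satisfies (H) with $(\tau^{-1},Ju,Jv)$ in place of $(\tau,u,v)$. Since $M^Tv=\tau Jv$,
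$$(Jv)^T(-M^{-1}q)=-\tau^{-1}v^Tq>0.$$
By (iv), Lemmas 4.2 and 4.3 apply to the pair $(M^{-1},-M^{-1}q)$. By (2.1), $SOL(M,q)$ again has exactly one element. □

**Remark 4.1.** Section 3 never uses the existence of solutions for general $q$. So the proof also shows that $M$ has the GUS property as soon as (1.1) has at most one solution for every $q$. The analogous fact for the semidefinite cone appears in Gowda and Song [2].

**Remark 4.2.** Two of the lemmas have classical relatives, which the proof does not use. Condition (iii) says that $JM$ is cross-positive on $\mathcal K$, and Lemma 3.3 takes the place of the Perron–Frobenius theorem of Schneider and Vidyasagar [6] for such matrices. By a theorem of Stern and Wolkowicz [7] (see also [4, Example 4]), (iii) holds if and only if $M+M^T-2\lambda J$ is positive semidefinite for some real $\lambda$. Evaluating this form at $u$ gives $\lambda\le\tau$, which yields another derivation of Lemma 4.1.

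The restriction $z\notin T$ in Lemma 4.1 cannot be removed. This is why the proof of Lemma 4.2 first places all solutions on the boundary.

**Example 4.1.** The matrix
$$M=\begin{pmatrix}4&3\\-3&4\end{pmatrix}$$
and its inverse have positive definite quadratic forms, and $\det M_s=25-s^2$. Condition (H) holds with $\tau=5$, $u=(3,1)^T$ and $v=(3,-1)^T$, so $M$ has the GUS property. The form $z^TM_\tau z=-z_1^2+9z_2^2$ is nonnegative outside $T$ but negative at $(1,0)^T$.

## 5 Conclusion

We have proved the Yang–Yuan theorem in full by elementary means, and the proof shows what each condition does. Conditions (i) and (ii) divide the vectors $q$ into two half-spaces and provide a solution for every $q$. Condition (iii) makes $M-\tau J$ monotone on $bd(\mathcal K)$, which gives uniqueness on one half-space. Condition (iv) does the same for $M^{-1}-\tau^{-1}J$ and gives uniqueness on the other.

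## References

[1] R. W. Cottle, J.-S. Pang, and R. E. Stone, The Linear Complementarity Problem, Academic Press, Boston, 1992.

[2] M. S. Gowda and Y. Song, On semidefinite linear complementarity problems, Math. Program., 88 (2000), 575–587.

[3] M. S. Gowda, R. Sznajder, and J. Tao, Some P-properties for linear transformations on Euclidean Jordan algebras, Linear Algebra Appl., 393 (2004), 203–232.

[4] M. S. Gowda and J. Tao, Z-transformations on proper and symmetric cones, Math. Program., 117 (2009), 195–221.

[5] X.-H. Miao and J.-S. Chen, On matrix characterizations for P-property of the linear transformation in second-order cone linear complementarity problems, Linear Algebra Appl., 613 (2021), 271–294.

[6] H. Schneider and M. Vidyasagar, Cross-positive matrices, SIAM J. Numer. Anal., 7 (1970), 508–519.

[7] R. J. Stern and H. Wolkowicz, Exponential nonnegativity on the ice cream cone, SIAM J. Matrix Anal. Appl., 12 (1991), 160–165.

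[8] W. H. Yang and X. Yuan, The globally uniquely solvable property of second-order cone linear complementarity problems, preprint, Optimization Online, April 2010. Published as: The GUS-property of second-order cone linear complementarity problems, Math. Program., 141 (2013), 295–317.

[9] W. H. Yang, L.-H. Zhang, and C. Shen, Solution analysis for the pseudomonotone second-order cone linear complementarity problem, preprint, Optimization Online, November 2014.

[10] L.-H. Zhang and W. H. Yang, An efficient algorithm for second-order cone linear complementarity problems, Math. Comp., 83 (2014), 1701–1726.
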